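# The Influence Function of Regression Estimators with an Arbitrary Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence functions of penalized regression estimators are usually obtained by differentiating the penalty, or a smooth approximation of it. We show that the penalty need not be smooth, convex or even continuous. For penalized M-functionals and penalized least trimmed squares (LTS) with any lower semicontinuous penalty, we characterize when a continuous influence function exists and express it through the derivative of the bias. We prove that it exists, and is linear in the score, for almost every true parameter and almost every linear transformation of the predictors. For norm penalties, bridge penalties and the $L_0$-penalty, this holds at every true parameter, including sparse ones, for almost every transformation and penalty level. We also allow an estimated scale, penalty level and penalty weights, and we derive the limit distribution. In particular, the asymptotic variance formula conjectured for sparse LTS holds generically in every dimension. An example shows that it cannot hold for all designs.

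## 1 Introduction

Suppose that responses $y_1,\dots,y_n$ are to be explained by predictors $x_1,\dots,x_n\in\mathbb R^p$ through a linear model. Shrinkage can be combined with resistance to outliers by using the penalized M-estimator

$$\hat\beta_M=\arg\min_\beta\ \frac1n\sum_{i=1}^n\rho(y_i-x_i'\beta)+\lambda P(\beta),\tag{1}$$

with loss $\rho$ and penalty $P$. Another option is the sparse LTS estimator of Alfons et al. [2013],

$$\hat\beta_{spLTS}=\arg\min_\beta\ \frac1h\sum_{i=1}^h r_{(i)}^2(\beta)+\lambda\|\beta\|_1,\tag{2}$$

which keeps only the $h$ smallest squared residuals.

Öllerer, Croux and Alfons [2015] studied the influence functions of these estimators. Their Proposition 4.1 treats (1) for a twice differentiable loss and a twice differentiable separable penalty. They handle the lasso separately, and sparse LTS for $p=1$ with a normal predictor and normal errors. Their general formula comes from differentiating a first-order condition, which presupposes that the minimizer is differentiable. They conjecture the asymptotic variance formula for sparse LTS, and they leave open the effect of a data-driven $\lambda$ and of an estimated scale.

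For nondifferentiable penalties, the closest later work is Avella-Medina [2017]. He defines the influence function as a limit of influence functions of smoothed problems and identifies it with a distributional derivative. Ghosh and Majumdar [2020] and Werner [2019] also use smoothing. Shin and Park [2026] differentiate a branch of a sparse functional on which the support is stable, and Zuo [2022] considers unpenalized LTS in multiple regression. Related expansions and limit laws are available for generalized equations [King and Rockafellar, 1993], convex penalties in high dimensions [Bellec and Kuchibhotla, 2019], vanishing penalty levels [Hejný et al., 2025], and estimated tuning parameters in smooth estimating equations [Dæhlen et al., 2026].

We work with the ordinary influence function of the global minimizer, and we prove its existence. The loss may be nonconvex and may have kinks. The penalty only has to be lower semicontinuous with a minimum at zero.

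Several of our tools come from optimization. Generic smoothness of minimizers under linear perturbations is known for convex and for semialgebraic objectives; see Drusvyatskiy et al. [2016]. For the quadratic loss, the functional is a proximal map, which is known to have a convex potential even when $P$ is nonconvex; see, for example, Liu et al. [2026]. Separating minimizers by a derivative with respect to a parameter is the idea behind the uniqueness theorem of Cox [2020]. It is also the twist condition of optimal transport, where it is combined with Alexandrov's theorem [Villani, 2009]. The new steps here are to find parameters of the regression model that have this property for robust, nonconvex criteria, and to pass from these parameters to contamination without any regularity of $P$.

Section 2 defines the functionals and Section 3 describes their bias. The main theorems are in Section 4. Sections 5 and 6 treat sparse penalties and sparse LTS. Data-driven tuning follows in Section 7 and the limit distribution in Section 8. Section 9 discusses limitations. Proofs are collected in the appendix.

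## 2 Functionals

Let $H_0$ be the distribution of $z=(x,y)$ in the model $y=x'\beta_0+e$. We write $|\cdot|$ for the Euclidean norm. For a random variable $X$, let $q_X(v)$ be the $v$-quantile of $|X|$. For a fixed $\alpha\in(0,1)$, put $\omega(X)=\int_0^\alpha q_X(v)^2\,dv$. When $(x,y)\sim H$, the *M-criterion* and the *LTS criterion* are

$$L(H,\beta)=\mathbb E_H[\rho(y-x'\beta)]\qquad\text{and}\qquad L(H,\beta)=\omega(y-x'\beta).$$

For either criterion and $\lambda>0$, the penalized functional is

$$\beta_P(H)\in\arg\min_{\beta\in\mathbb R^p}\ L(H,\beta)+\lambda P(\beta).\tag{3}$$

All limits below are required to hold for every choice of the minimizers.

Sparse LTS is the case $P=\alpha\|\cdot\|_1$. Its objective agrees with that of Öllerer et al. [2015] when the absolute residual has no atom at its $\alpha$-quantile. At an empirical distribution with $h=\alpha n$ it gives (2). For the LTS criterion we always set $\rho(u)=\min(u^2,1)$.

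The following assumptions hold throughout.

* **(A1)** $x$ and $e$ are independent, and $\Sigma=\mathbb E[xx']$ is finite and nonsingular. The error has a continuous even density $f$ that is strictly decreasing on $[0,\infty)$.
* **(A2)** $\rho$ is continuous, even and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho\not\equiv0$. Outside a finite set it has a bounded continuous second derivative. We write $\psi=\rho'$. Unless $\rho$ is constant outside a bounded interval, $\mathbb E[e^2]<\infty$.
* **(A3)** $P:\mathbb R^p\to[0,\infty]$ is lower semicontinuous and $P(0)=0$.
* **(A4)** At least one of the following holds: $\Pr(x'u=0)=0$ for all $u\ne0$; or $P(\beta)\to\infty$ as $|\beta|\to\infty$; or $L$ is an M-criterion with unbounded $\rho$.

The quadratic, absolute, Huber and biweight losses all have the form required in (A2). Assumption (A3) admits the lasso, group penalties, SCAD, MCP, bridge penalties and the $L_0$-penalty. It also admits constraints such as $\|\beta\|_0\le k$. Assumption (A4) only serves to keep the minimizers bounded.

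## 3 Bias

The function $R(t)=L(H_0,\beta_0+t)$ does not depend on $\beta_0$. At the model, the objective in (3) is

$$F(\beta)=R(\beta-\beta_0)+\lambda P(\beta).$$

**Lemma 3.1.** *For both criteria, $R$ is even and twice continuously differentiable. Moreover, $t'\nabla R(t)>0$ for $t\neq0$, and $\nabla^2R(0)$ is positive definite. For the M-criterion,*

$$\nabla^2R(t)=\mathbb E\Big[xx'\int f(v+x't)\,d\psi(v)\Big],\tag{4}$$

*which is positive definite for all $t$ if $\rho$ is convex. For the LTS criterion,*

$$\nabla^2R(t)=2\,\mathbb E[xx'I_{[|e-x't|\le q]}]-2q\,\mathbb E[(f_++f_-)(xx'-\nu\nu')].\tag{5}$$

*Here $q=q(t)$ is the $\alpha$-quantile of $|e-x't|$, $f_\pm=f(x't\pm q)$, and*

$$\nu=-\nabla q(t)=\mathbb E[(f_+-f_-)x]\,/\,\mathbb E[f_++f_-].$$

By Lemma A.1, $F$ has a minimizer. When it is unique we call it $b$, and we put

$$t_0=\operatorname{Bias}(\beta_0)=b-\beta_0,\qquad g=\nabla R(t_0),\qquad M=\nabla^2R(t_0).$$

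For an M-criterion with continuous $\psi$, we have $M=\mathbb E[\psi'(y-x'b)xx']$. From now on, $q$ and $\nu$ are evaluated at $t_0$ unless an argument is shown.

Varying the true parameter, with the laws of $x$ and $e$ held fixed, defines the directional derivative

$$\operatorname{Bias}'(\beta_0;w)=\lim_{\epsilon\downarrow0}\frac{\operatorname{Bias}(\beta_0+\epsilon w)-\operatorname{Bias}(\beta_0)}{\epsilon},$$

if the limit exists. When it is linear in $w$, we write it as $\nabla\!\operatorname{Bias}(\beta_0)\,w$.

## 4 The Influence Function

The influence function at $z_0=(x_0,y_0)$ is

$$IF(z_0)=\lim_{\epsilon\downarrow0}\frac{\beta_P((1-\epsilon)H_0+\epsilon\delta_{z_0})-b}{\epsilon}.$$

Write $r=y-x'b$ and $r_0=y_0-x_0'b$. The centered score is

$$\xi(z_0)=\begin{cases}\psi(r_0)x_0-\mathbb E[\psi(r)x]&\text{(M)},\\[2pt] 2(r_0x_0-q\nu)I_{[|r_0|\le q]}-2\,\mathbb E[(rx-q\nu)I_{[|r|\le q]}]&\text{(LTS)}.\end{cases}\tag{6}$$

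Let $\mathcal Z$ be the set of points $z_0$ for which $r_0$ is not a jump point of $\psi$ (M-criterion), or $|r_0|\neq q$ (LTS criterion). It is open and has $H_0$-probability one.

**Theorem 4.1.** *Suppose that $b$ is unique. The following are equivalent.*

*(a) The influence function exists and is continuous on $\mathcal Z$.*

*(b) There is a continuous map $\kappa:\mathbb R^p\to\mathbb R^p$ such that $IF=\kappa\circ\xi$ on $\mathcal Z$.*

*In this case $\kappa$ is positively homogeneous, is the gradient of a convex function, and satisfies $\kappa(Mw)=w+\operatorname{Bias}'(\beta_0;w)$ for all $w$. If $M$ is nonsingular, then (a) and (b) are also equivalent to*

*(c) $\operatorname{Bias}'(\beta_0;w)$ exists for all $w$ and is continuous in $w$,*

*and the influence function is*

$$IF(z_0)=M^{-1}\xi(z_0)+\operatorname{Bias}'\big(\beta_0;M^{-1}\xi(z_0)\big).\tag{7}$$

We say that the functional has a *continuous influence function* if $b$ is unique and (a) holds. It has a *linear influence function* if, in addition, $\kappa(a)=Ka$ for a matrix $K$. This matrix is then symmetric and positive semidefinite, and for nonsingular $M$,

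$$IF(z_0)=\big(I_p+\nabla\!\operatorname{Bias}(\beta_0)\big)M^{-1}\xi(z_0).\tag{8}$$

No derivative of $P$ occurs in (7) or (8). The penalty acts only through the bias and the slope of the bias. This limits what a penalty can do for robustness.

**Corollary 4.2.** *For every penalty, a continuous influence function is either identically zero or unbounded on $\mathcal Z$. If $\psi$ is bounded, it is bounded in $y_0$ for fixed $x_0$. For the biweight and LTS criteria, it is constant on the points with sufficiently large $|r_0|$.*

We now turn to existence. It cannot hold at every model, since hard thresholding already jumps at its threshold. For an invertible $p\times p$ matrix $A$, let $H_{\beta_0,A}$ be the model with predictor $Ax$, parameter $\beta_0$ and error $e$. It again satisfies (A1)–(A4). "Almost every" refers to Lebesgue measure.

**Theorem 4.3.** *For both criteria and every penalty satisfying (A3), the following hold.*

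*(i) For every $\lambda$ and almost every $(\beta_0,A)$, the functional has a linear influence function at $H_{\beta_0,A}$.*

*(ii) Suppose $\nabla^2R$ is positive definite everywhere, as it is for a convex loss. Then the functional has a linear influence function at $H_0$ for every $\lambda$ and almost every $\beta_0$.*

*(iii) Suppose $p=1$, or $x$ is elliptically symmetric about zero. Then the functional has a linear influence function at $H_0$ for almost every $(\beta_0,\lambda)$.*

*(iv) For every $\beta_0$ and almost every $(A,\lambda)$, at least one of three cases occurs at $H_{\beta_0,A}$: the functional has a linear influence function; the only minimizer is $\beta_0$; or there are exactly two minimizers, of the form $\beta_0\pm t$.*

Uniqueness of the minimizer is part of the conclusion in (i)–(iii). No second-order condition on $F$ is assumed, and in (i), (iii) and (iv) the matrix $M$ may be singular or indefinite.

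For general penalties, "almost every" in (ii) cannot be improved. Take $p=1$, the quadratic loss, and $\Sigma=\lambda=1$. Given any null set, there is a 1-Lipschitz function $v$ with $v(0)=0$ that is differentiable at none of its points [Zahorski, 1946]. Put $T(\theta)=\theta/2+v(\theta)/4$, and define a convex penalty by $P'(\beta)=2(T^{-1}(\beta)-\beta)$. Then $b=T(\beta_0)$. By Theorem 4.1, there is no linear influence function when $\beta_0$ lies in the given null set.

## 5 The Influence Function of the Lasso and Other Sparse Estimators

For many penalties, $\kappa$ is the solution of a quadratic program. Programs of this kind are familiar from sensitivity analysis [see King and Rockafellar, 1993].

**Proposition 5.1.** *Let $b$ be unique, and suppose that near $h=0$*

$$F(b+h)-F(b)=\tfrac12h'Qh+\pi(h)+o(|h|^2).$$

*Assume that $\pi$ vanishes on a closed convex cone $C$, that $\pi\ge c\operatorname{dist}(\cdot,C)$ for some $c>0$, and that the symmetric matrix $Q$ is positive definite on the span of $C$. Then the functional has a continuous influence function, with*

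$$\kappa(a)=\arg\min_{h\in C}\ \tfrac12h'Qh-a'h.$$

If $P$ is twice differentiable at $b$ and $Q=M+\lambda\nabla^2P(b)$ is nonsingular, we take $C=\mathbb R^p$ and obtain $IF=Q^{-1}\xi$. This is the formula in Proposition 4.1 of Öllerer et al. [2015].

For $P=\|\cdot\|_1$, let $S$ be the support of $b$. Call $j\notin S$ a *tie* if $|g_j|=\lambda$. The expansion holds with $Q=M$ and

$$\pi(h)=\sum_{j\notin S}(\lambda|h_j|+g_jh_j),\qquad C=\{h:\ h_j=0\text{ if }|g_j|<\lambda,\ \ g_jh_j\le0\text{ at ties}\}.\tag{9}$$

**Corollary 5.2.** *Let $P=\|\cdot\|_1$ and let $b$ be unique. For both criteria, the functional has a linear influence function if and only if there are no ties and $M_{SS}$ is nonsingular. In that case*

$$IF_S(z_0)=M_{SS}^{-1}\xi_S(z_0),\qquad IF_j(z_0)=0\quad(j\notin S).\tag{10}$$

At a tie, a zero coefficient can have nonzero influence. For instance, in simple lasso regression with $\beta_0$ equal to the positive threshold, $IF=\max(\xi,0)/M$.

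Sparse parameters form a null set, so parts (i)–(iii) of Theorem 4.3 say nothing about them. The next result covers them.

**Theorem 5.3.** *Fix any $\beta_0$ and either criterion. Suppose that one of the following holds.*

*(i) $P$ is convex and $P(\beta)\ge c|\beta|$ for some $c>0$.*

*(ii) $P(\beta)=\sum_jJ(|\beta_j|)$, where $J:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, $J(0)=0$ and $J\not\equiv0$. No nonzero $|\beta_{0j}|$ equals $\tau=\inf\{u>0:J(u)=\sup J\}$, where $\inf\emptyset=\infty$.*

*Then the functional has a linear influence function at $H_{\beta_0,A}$ for almost every $(A,\lambda)$.*

Case (i) contains every norm and the elastic net. Case (ii) contains the concave bridge penalties and the $L_0$-penalty, with no restriction on $\beta_0$. It also contains SCAD and MCP, with their knots held fixed as the multiplier $\lambda$ varies. For these two, only the value at which the penalty becomes flat is excluded.

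## 6 The Influence Function of sparse LTS

Sparse LTS satisfies (A2)–(A4) automatically, and no moment of $e$ is needed. In (9), $\lambda$ is now replaced by $\alpha\lambda$.

**Corollary 6.1.** *For every $p$, every $\beta_0$ and almost every $(A,\lambda)$, sparse LTS has a unique value at $H_{\beta_0,A}$. Its influence function is (10), with $M$ and $\xi$ given by (5) and (6) for the predictor $Ax$.*

*If $x\sim N(0,\Sigma)$ and $e\sim N(0,\sigma^2)$, it has a continuous influence function for all $\beta_0$, $\Sigma$ and $\lambda$. In the absence of ties,*

$$IF_S(z_0)=(c_1\Sigma_{SS})^{-1}\Big(r_0I_0\,x_0+\big[c_1+q_\alpha^2(I_0-\alpha)\big]\Sigma t_0\Big)_S,\tag{11}$$

*and the other coordinates vanish. Here $q_\alpha$ is the $(1+\alpha)/2$-quantile of the standard normal distribution, $\phi$ is its density, $c_1=\alpha-2q_\alpha\phi(q_\alpha)$, and $I_0$ is the indicator of $r_0^2\le q_\alpha^2(\sigma^2+t_0'\Sigma t_0)$.*

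For $p=1$, (11) is the formula in Lemma 6.1 of Öllerer et al. [2015]. In multiple regression with nonnormal predictors, some designs do have to be excluded.

**Proposition 6.2.** *Let $p=2$. There is a predictor with independent, identically distributed, bounded and symmetric coordinates such that the following holds on a nonempty open set of $(\beta_0,\lambda)$. The sparse LTS objective at $H_0$ has at least two minimizers. Whichever one is taken as $b$, the quotient defining $IF(z_0)$ diverges for some $z_0\in\mathcal Z$.*

Thus the matrix $A$ cannot be dropped from Theorems 4.3(i) and 5.3, even if $\beta_0$ and $\lambda$ are both generic.

## 7 Data-Driven Tuning

In practice the residuals are divided by a scale estimate, $\lambda$ depends on the data, and the coefficients are weighted or standardized. Put $\rho_s(u)=s^2\rho(u/s)$ and $L_s(H,\beta)=\mathbb E_H[\rho_s(y-x'\beta)]$. For the LTS criterion, put $L_s=L$. Consider the functional that minimizes

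$$L_{s(H)}(H,\beta)+\lambda(H)\,P(W(H)\beta),\tag{12}$$

where $s(H)>0$, $\lambda(H)>0$, and $W(H)$ is an invertible matrix. By redefining $\rho$ and $P$, we may assume that their values at $H_0$ are $1$, $\lambda$ and $I_p$. Let $M_s=\partial_s\nabla_\beta L_s(H_0,b)|_{s=1}$.

**Proposition 7.1.** *Suppose that (3) has a continuous influence function $\kappa\circ\xi$. Let the three tuning functionals have influence functions $\dot s$, $\dot\lambda$ and $\dot W$ at $z_0\in\mathcal Z$. Then the influence function of (12) at $z_0$ exists and equals*

$$\kappa\Big(\xi(z_0)-\dot sM_s+\frac{\dot\lambda}{\lambda}\,g+\dot W'g+M\dot Wb\Big)-\dot Wb.\tag{13}$$

No further condition on $P$ is needed. For sparse LTS under (10) with $b\ne0$, we have $Kg\ne0$. A choice of $\lambda$ whose influence is unbounded in $y_0$ therefore makes the influence of sparse LTS unbounded in $y_0$ as well.

## 8 Asymptotic Variance

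Let $z_1,\dots,z_n$ be a random sample from $H_0$. Let $\hat\beta_n$ be a measurable minimizer of (3) at the empirical distribution. For sparse LTS, $\hat\beta_n$ may also be (2) with $h/n=\alpha+o(n^{-1/2})$.

**Theorem 8.1.** *Suppose that the functional has a continuous influence function. If $\psi$ is unbounded, assume $\mathbb E[|x|^4+e^4]<\infty$. Then*

$$\sqrt n(\hat\beta_n-b)=\kappa\Big(n^{-1/2}\sum_{i=1}^n\xi(z_i)\Big)+o_P(1).$$

*If the influence function is linear, it follows that*

$$\sqrt n(\hat\beta_n-b)\ \xrightarrow{d}\ N\big(0,\ \mathbb E[IF(z)\,IF(z)']\big).\tag{14}$$

*In the linear case, (14) also holds for (12), with $IF$ given by (13), provided that the tuning estimators are asymptotically linear with centered, square integrable influence functions.*

So (14) holds at all the models provided by Theorems 4.3(i)–(iii) and 5.3. For sparse LTS it is the formula conjectured in Section 9 of Öllerer et al. [2015], with the asymptotic variance understood as the covariance of the limit law. In the normal model it holds in every dimension whenever there is no tie. At a tie, the limit is $\kappa$ applied to a normal vector, and this need not be normal.

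## 9 Conclusion

Generic existence of the influence function does not depend on any smoothness of the penalty. The loss determines the score, and the penalty transforms the score through the slope of the bias. The same transformation governs data-driven tuning and the limit distribution.

The results have several limitations. The dimension is fixed, and the penalty level has a positive limit, which excludes tuning rules that send it to zero. We study global minimizers, which a local algorithm may miss. Contamination exactly at a kink of the loss is not treated. Finally, varying $A$ does not preserve an intercept column. Models with an intercept are covered by Theorem 4.1, Theorem 4.3(ii) and Proposition 5.1, but not by the statements about almost every $A$.

## APPENDIX - Proofs

Write $\eta=(\beta,s)$, $m_\eta(z)=\rho_s(y-x'\beta)$ and $G(H,\eta)=\mathbb E_H[m_\eta]$. For the LTS criterion, $\rho_s(u)=\min(u^2,s^2)$ and

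$$L(H,\beta)=\max_{s\ge0}\Gamma(H,\beta,s),\qquad\Gamma(H,\beta,s)=G(H,\beta,s)-(1-\alpha)s^2.\tag{15}$$

Indeed, with $X=y-x'\beta$,

$$\Gamma=\int_0^\alpha\min(q_X^2,s^2)\,dv+\int_\alpha^1\big(\min(q_X^2,s^2)-s^2\big)\,dv\le\omega(X),$$

with equality at $s=q_X(\alpha)$. This is a version of the formula of Rockafellar and Uryasev [2000].

We also use that $\omega$ is continuous under convergence in distribution. This holds because the quantile functions converge almost everywhere and are uniformly bounded on $(0,\alpha]$.

Put $\bar e=0$ if $\rho$ is constant outside a bounded interval, and $\bar e=|e|$ otherwise.

**Proof of Lemma 3.1.** Let $G_0(t,s)=\mathbb E[\rho_s(e-x't)]$, $U=(e-x't)/s$ and $\chi(u)=2\rho(u)-u\psi(u)$. Dominated convergence gives

$$\nabla_tG_0=-s\,\mathbb E[\psi(U)x],\qquad\partial_sG_0=s\,\mathbb E[\chi(U)].$$

Each of $\psi$ and $\chi$ is the sum of a step function with finitely many jumps and a locally Lipschitz function that is $C^1$ outside a finite set.

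A step at $u_k$ contributes the expectation of $\Pr(e>x't+su_k\mid x)$, possibly multiplied by $x$. This is $C^1$ in $(t,s)$, because $f$ is bounded and continuous. The remaining integrands have derivatives that are locally bounded by a multiple of $(1+|x|+\bar e)^2$, and that are almost surely continuous at any given $(t,s)$. Hence $G_0$ is $C^2$ on $\mathbb R^p\times(0,\infty)$.

For fixed $s$, write $G_0(t,s)=\mathbb E[\bar\rho(x't)]$ with $\bar\rho(u)=\mathbb E[\rho_s(e-u)]$. The function $\bar\rho$ is even, and

$$\bar\rho'(u)=\int_0^\infty\rho_s'(v)\,[f(v-u)-f(v+u)]\,dv,\qquad\bar\rho''(u)=\int f(v+u)\,d\rho_s'(v).$$

On $(0,\infty)$, $\rho_s'$ is nonnegative, and it is positive on some interval. Since $f$ is strictly decreasing there, $\bar\rho'(u)>0$ for $u>0$. By Fubini's theorem, $\bar\rho''(0)=2\int_0^\infty\rho_s'\,d(-f)>0$. If $\rho$ is convex, then $\bar\rho''>0$ everywhere, because $f>0$. As $\Sigma$ is nonsingular, all claims for the M-criterion follow.

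For LTS, apply the implicit function theorem to $\Pr(|e-x't|\le q)=\alpha$. It shows that the even function $q(t)$ is $C^1$, with $\nabla q=-\nu$. At $\beta=\beta_0+t$,

$$\partial_s\Gamma(H_0,\beta,s)=2s\big(\alpha-\Pr(|e-x't|\le s)\big),\qquad\partial_s^2\Gamma(H_0,\beta,q(t))=-2q(t)\,\mathbb E[f_++f_-]<0.\tag{16}$$

Thus $\nabla R(t)=\nabla_tG_0(t,q(t))$. This is $C^1$ and satisfies $t'\nabla R(t)>0$ for $t\ne0$. Since $\nabla q(0)=0$, the matrix $\nabla^2R(0)=\nabla_t^2G_0(0,q(0))$ is positive definite. Finally, differentiating

$$\nabla R(t)=-2\,\mathbb E\Big[x\int_{x't-q(t)}^{x't+q(t)}(v-x't)f(v)\,dv\Big]$$

gives (5). ∎

The remaining proofs rest on three lemmas. We say that $H_n$ *approaches* $H_0$ if $H_n\to H_0$ weakly and the functions $G(H_n,\cdot)$ are continuous and converge locally uniformly to $G(H_0,\cdot)$. This holds for vanishing point contamination and for models with converging $(\beta_0,A)$. By the uniform law of large numbers, it holds almost surely for empirical distributions.

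**Lemma A.1.** *Let $H_n$ approach $H_0$ and let $(s_n,\lambda_n,W_n)\to(1,\lambda,I_p)$. Put*

$$L_n(\beta)=(\lambda/\lambda_n)\,L_{s_n}(H_n,W_n^{-1}\beta).$$

*For large $n$, the function $L_n+\lambda P$ has minimizers, and they lie in a fixed compact set. Their limit points minimize $F$.*

*Proof.* The functions $L_n$ are continuous and converge locally uniformly to $L(H_0,\cdot)$. Suppose that $|\beta_n|\to\infty$ and $\beta_n/|\beta_n|\to u$ along a subsequence. Under $H_n$, the residual divided by $|\beta_n|$ tends to $-x'u$ in distribution.

For the M-criterion, this gives $\liminf L_n(\beta_n)\ge\Pr(x'u\ne0)\sup\rho$. Here $\Pr(x'u\neq0)>0$, and $F(0)=\mathbb E[\rho(y)]<\sup\rho$. For LTS, it gives $L_n(\beta_n)/|\beta_n|^2\to\omega(x'u)$. In each case of (A4), therefore,

$$\liminf\,[L_n(\beta_n)+\lambda P(\beta_n)]>F(0).$$

Hence the sets $\{L_n+\lambda P\le L_n(0)\}$ are eventually contained in one compact set. Lower semicontinuity now gives both the existence of minimizers and the claim about limit points. ∎

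In the next two lemmas, $b$ is the unique minimizer of $F$. Let $\epsilon_n>0$ tend to zero. Real functions $\Delta_n$, defined on a fixed neighbourhood of $b$, have *slope* $a$ if

$$\Delta_n(b+h_n)-\Delta_n(b)=-\epsilon_na'h_n+o(\epsilon_n^2+|h_n|^2)\quad\text{for every sequence }h_n\to0.\tag{17}$$

This is a deterministic form of the stochastic differentiability of Pollard [1985].

A *path of slope $a$* is a family $(\Delta_\epsilon,\beta_\epsilon)$, indexed by all small $\epsilon>0$, with two properties. First, (17) holds along every sequence $\epsilon_n\to0$. Second, $\beta_\epsilon\to b$, and $\beta_\epsilon$ minimizes $F+\Delta_\epsilon$ over a fixed neighbourhood of $b$. Consider the following property.

> (★) There is a continuous map $\kappa$ such that, for every $a\in\mathbb R^p$, some path of slope $a$ satisfies $(\beta_\epsilon-b)/\epsilon\to\kappa(a)$.

The next lemma shows that one path for each slope determines the response to all perturbations.

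**Lemma A.2.** *Assume (★).*

*(i) There is $c>0$ such that $F(b+h)\ge F(b)+c|h|^2$ for small $h$.*

*(ii) If $\Delta_n$ has slope $a$, and $\beta_n\to b$ minimizes $F+\Delta_n$ over a fixed neighbourhood of $b$, then $(\beta_n-b)/\epsilon_n\to\kappa(a)$.*

*(iii) $\kappa$ is positively homogeneous and is the gradient of a convex function.*

*Proof.* (i) Otherwise there are $0\ne h_n\to0$ with $F(b+h_n)-F(b)=o(|h_n|^2)$ and $h_n/|h_n|\to a$, where $|a|=1$. Fix $\tau>0$, and take the path of slope $a$ at $\epsilon_n=\tau|h_n|$. Compare its minimizer with $b+h_n$. Using $F(\beta_{\epsilon_n})\ge F(b)$ and (17), and dividing by $|h_n|^2$, we obtain $-\tau^2a'\kappa(a)\le-\tau$. This is false for small $\tau$.

(ii) Put $h_n=\beta_n-b$. Comparison with $b$ gives

$$c|h_n|^2\le\epsilon_n|a||h_n|+o(\epsilon_n^2+|h_n|^2),$$

so $h_n=O(\epsilon_n)$. Pass to a subsequence on which $h_n/\epsilon_n\to h$. For any $\tilde a$, let $\tilde\beta_n$ be the minimizer at $\epsilon_n$ on the path of slope $\tilde a$. Comparing $\beta_n$ and $\tilde\beta_n$ in both problems yields

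$$F(\beta_n)-\epsilon_n^2a'h\le F(\tilde\beta_n)-\epsilon_n^2a'\kappa(\tilde a)+o(\epsilon_n^2),$$

$$F(\tilde\beta_n)-\epsilon_n^2\tilde a'\kappa(\tilde a)\le F(\beta_n)-\epsilon_n^2\tilde a'h+o(\epsilon_n^2).$$

The values of $F$ are finite and cancel on addition. Hence $(a-\tilde a)'(h-\kappa(\tilde a))\ge0$. Following Minty [1962], take $\tilde a=a+\tau u$ and let $\tau\downarrow0$. Then $u'(h-\kappa(a))\le0$ for every $u$, so $h=\kappa(a)$.

(iii) For $\tau>0$, replacing $\epsilon_n$ by $\epsilon_n/\tau$ changes the slope to $\tau a$. So (ii) gives homogeneity. Adding the comparison inequalities around a cycle $a_1,\dots,a_k,a_{k+1}=a_1$ gives $\sum_i a_i'(\kappa(a_{i+1})-\kappa(a_i))\le0$. Thus $\kappa$ is cyclically monotone, and is therefore a selection of the subdifferential of a convex function [Rockafellar, 1970, Theorem 24.8]. Being continuous, it is the gradient. ∎

Let $\eta_0=(b,s_0)$, with $s_0=1$ for the M-criterion and $s_0=q$ for LTS.

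**Lemma A.3.** *Let $H_n$ approach $H_0$ and put $D_n=G(H_n,\cdot)-G(H_0,\cdot)$. Suppose that, for some $\zeta=(\zeta_\beta,\zeta_s)$ and all $\eta_n\to\eta_0$,*

$$D_n(\eta_n)-D_n(\eta_0)=\epsilon_n\zeta'(\eta_n-\eta_0)+o(\epsilon_n^2+|\eta_n-\eta_0|^2).\tag{18}$$

*Then $L(H_n,\cdot)-L(H_0,\cdot)$ has slope $a(\zeta)$, where $a(\zeta)=-\zeta_\beta$ for the M-criterion and $a(\zeta)=-\zeta_\beta+\zeta_s\nu$ for LTS.*

*Proof.* The M-case is immediate. For LTS, let $\beta_n\to b$, and put $\delta_n=\epsilon_n+|\beta_n-b|$ and

$$q_n=q(\beta_n-\beta_0)=q-\nu'(\beta_n-b)+o(\delta_n).$$

By (16), $k=-\partial_s^2\Gamma(H_0,b,q)>0$. For any $d_n\to0$, a Taylor expansion in $s$ and (18) give

$$\Gamma(H_n,\beta_n,q_n+d_n)=L(H_0,\beta_n)+D_n(\eta_0)-\epsilon_na(\zeta)'(\beta_n-b)+\epsilon_n\zeta_sd_n-\tfrac k2d_n^2+o(\delta_n^2+d_n^2).$$

The maximum in (15) is attained at the $\alpha$-quantile of $|y-x'\beta_n|$ under $H_n$. By weak convergence this quantile tends to $q$, so it has the form $q_n+d_n$ with $d_n\to0$. Comparison with $d_n=0$ shows that $d_n=O(\delta_n)$. Maximizing the quadratic in $d_n$ gives an upper bound, and $d_n=\epsilon_n\zeta_s/k$ gives a matching lower bound. Hence

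$$L(H_n,\beta_n)=L(H_0,\beta_n)+D_n(\eta_0)+\frac{\epsilon_n^2\zeta_s^2}{2k}-\epsilon_na(\zeta)'(\beta_n-b)+o(\delta_n^2).$$

Subtracting the same identity for the constant sequence $b$ proves (17). ∎

**Proof of Theorem 4.1.** We construct two families of paths. In both, the global minimizers exist and tend to $b$ by Lemma A.1.

*Contamination.* For $z_0\in\mathcal Z$, the function $m_\eta(z_0)$ is differentiable at $\eta_0$, with gradient

$$\dot m(z_0)=\big(-s_0\psi(r_0/s_0)x_0,\ s_0\chi(r_0/s_0)\big).$$

For LTS this equals $(-2r_0x_0I_{[|r_0|\le q]},\ 2qI_{[|r_0|>q]})$. Under contamination at $z_0$, we have $D_n(\eta)=\epsilon_n(m_\eta(z_0)-G(H_0,\eta))$. So (18) holds with $\zeta=\dot m(z_0)-\mathbb E[\dot m]$, and $a(\zeta)=\xi(z_0)$. Contamination therefore gives a path of slope $\xi(z_0)$.

*Shift.* Replacing $\beta_0$ by $\beta_0+\epsilon w$ adds $\Delta_\epsilon(\beta)=R(\beta-\beta_0-\epsilon w)-R(\beta-\beta_0)$ to $F$. The gradient of $\Delta_\epsilon$ is $-\epsilon Mw+o(\epsilon)$ as $(\epsilon,\beta)\to(0,b)$. This gives a path of slope $Mw$.

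By Lemma A.2, (★) implies (b), (c) and all the stated properties of $\kappa$. Since $\xi$ is continuous on $\mathcal Z$, (b) implies (a).

Assume (a). Choose $r_*$ such that $\rho_{s_0}'$ is continuous and nonzero at $r_*$. The map

$$x_0\mapsto\xi(x_0,x_0'b+r_*)=\rho_{s_0}'(r_*)\,x_0+\text{const}$$

is an affine bijection of $\mathbb R^p$. Hence there is a continuous map $a\mapsto z(a)\in\mathcal Z$ with $\xi(z(a))=a$. The contamination paths give (★), with $\kappa(a)=IF(z(a))$.

If $M$ is nonsingular and (c) holds, the shift paths give (★), with $\kappa(a)=M^{-1}a+\operatorname{Bias}'(\beta_0;M^{-1}a)$. This also proves (7). ∎

In particular, for unique $b$, property (★) is equivalent to the existence of a continuous influence function.

**Proof of Corollary 4.2.** We have just seen that $\xi(\mathcal Z)=\mathbb R^p$. A continuous positively homogeneous map is either zero or unbounded, and it satisfies $|\kappa(a)|\le c|a|$ for some $c$. The claims now follow from (6). ∎

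**Proof of Theorem 4.3.** Let $w$ collect the parameters that vary in the statement at hand. After division by $\lambda$, the objective is $\Psi(w,\beta)+P(\beta)$, where

$$\Psi(w,\beta)=R(A'(\beta-\beta_0))/\lambda$$

is $C^2$. In (ii) and (iii), $A=I_p$. Let $v(w)$ be the minimum value.

*Step 1: the value function.* By Lemma A.1, the minimizers stay in a compact set when $w$ ranges over a small ball. For $\beta$ in this set and $c$ large enough, the functions $\Psi(w,\beta)-c|w|^2/2$ are concave on the ball. Therefore $v(w)-c|w|^2/2$ is concave there. Whenever $\beta$ is a minimizer at $w$, it has the supergradient $\nabla_w\Psi(w,\beta)-cw$.

We use Alexandrov's theorem in the following form [Villani, 2009, Theorem 14.25]. At almost every $w_0$, a finite convex function $\varphi$ is differentiable, and there is a symmetric matrix $V_\varphi$ such that all its subgradients at $w$ equal $\nabla\varphi(w_0)+V_\varphi(w-w_0)+o(|w-w_0|)$.

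Cover the parameter set by countably many balls. It follows that, for almost every $w_0$, there is a symmetric $V$ with

$$\nabla_w\Psi(w,\beta)=\nabla v(w_0)+V(w-w_0)+o(|w-w_0|),\tag{19}$$

uniformly over the minimizers $\beta$ at $w$. Fix such a $w_0$. In particular, the map $\Phi(\beta)=\nabla_w\Psi(w_0,\beta)$ takes the same value at all minimizers at $w_0$.

*Step 2: differentiating the minimizer.* Let $b$ be a minimizer at $w_0$, and let $N'$ be the Jacobian of $\Phi$ at $b$. Suppose that $N$ has rank $p$. Put

$$B=V-\nabla_w^2\Psi(w_0,b),\qquad T=(NN')^{-1}NB.$$

The matrix $B$ is symmetric. Let $(w_n-w_0)/\epsilon_n\to u$, and let $\beta_n\to b$ be minimizers at $w_n$. Expanding the left side of (19) gives

$$N'(\beta_n-b)=\epsilon_nBu+o(\epsilon_n+|\beta_n-b|).$$

Since $N'$ is injective,

$$(\beta_n-b)/\epsilon_n\to Tu\qquad\text{and}\qquad N'Tu=Bu.\tag{20}$$

Suppose in addition that $b$ is the only minimizer at $w_0$, and let $\lambda_0$ be the penalty level there. The functions $\Delta_\epsilon=\lambda_0[\Psi(w_0+\epsilon u,\cdot)-\Psi(w_0,\cdot)]$ give a path of slope $-\lambda_0Nu$. Choosing $u=-N'(NN')^{-1}a/\lambda_0$ proves (★) with a linear $\kappa$.

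A linear influence function therefore exists whenever $\Phi$ is injective and has an injective Jacobian.

*Step 3: the four cases.* Put $t=\beta-\beta_0$ and $\gamma=\nabla R(A't)$. By Lemma 3.1, $\gamma=0$ only at $t=0$, and $R$ increases strictly along rays from the origin. We describe $\Phi$ up to an invertible linear map.

(i) For $w=(\beta_0,A)$, we have $\Phi=(\gamma,\ t\gamma')$. If $\gamma=0$, then $t=0$. Otherwise the two components determine $t$. The derivative in direction $h$ is $(\dot\gamma,\ h\gamma'+t\dot\gamma')$, with $\dot\gamma=\nabla^2R(A't)A'h$. If it vanishes, then $\dot\gamma=0$ and $h\gamma'=0$. For $t\ne0$ the second equation gives $h=0$. For $t=0$ the first one does.

(ii) For $w=\beta_0$, we have $\Phi=\nabla R(t)$. Both properties follow from the positive definiteness of $\nabla^2R$.

(iii) For $w=(\beta_0,\lambda)$, we have $\Phi=(\nabla R(t),R(t))$. Here $R$ is a strictly increasing function of $t'\Sigma t$. For $t\ne0$, $\nabla R(t)=c(t'\Sigma t)\,\Sigma t$ with a positive $C^1$ function $c$. Thus $R(t)$ determines $t'\Sigma t$, and then $\nabla R(t)$ determines $t$. Suppose the derivative in direction $h$ vanishes at $t\ne0$. Then $t'\Sigma h=0$, so $0=\nabla^2R(t)h=c(t'\Sigma t)\Sigma h$ and $h=0$. At $t=0$ we use the positive definiteness of $\nabla^2R(0)$.

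(iv) For $w=(A,\lambda)$, we have $\Phi=(t\gamma',\ R(A't))$. The second component separates $t=0$ from all other points. For $t\ne0$, the first component determines the line through $t$, and the second then determines $t$ up to sign. Suppose the derivative in direction $h$ vanishes at $t\ne0$. Then $h\gamma'+t\dot\gamma'=0$ makes $h$ a multiple of $t$. Since $\gamma'A'h=0$ and $\gamma'A't>0$, we get $h=0$. So there are at most two minimizers $\beta_0\pm t$, and Step 2 applies to a unique minimizer other than $\beta_0$. ∎

**Proof of Proposition 5.1.** Let $\varrho(h)$ be the remainder in the expansion. The functions $\Delta_\epsilon(b+h)=-\epsilon a'h-\varrho(h)$ have slope $a$. If $h_C$ is the projection of $h$ onto $C$, then

$$\tfrac12h'Qh+\pi(h)-\epsilon a'h\ \ge\ \tfrac12h_C'Qh_C-\epsilon a'h_C+\big(c-\|Q\||h|-\epsilon|a|\big)|h-h_C|.$$

So, for small $\epsilon$, the point $b+\epsilon\kappa(a)$ minimizes $F+\Delta_\epsilon$ over a fixed neighbourhood of $b$. The map $\kappa$ is a linear map followed by the projection onto $C$ in the $Q$-metric of its span. It is therefore continuous, and (★) holds. ∎

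**Proof of Corollary 5.2.** The matrix $M_{SS}$ is positive semidefinite, because $b$ is a minimizer. Sufficiency and (10) thus follow from Proposition 5.1.

Conversely, suppose $\kappa(a)=Ka$. Lemma A.2(i) shows that $M_{SS}$ is positive definite. Along a path of slope $a$, comparison with $b$ gives $\pi(\beta_\epsilon-b)=O(\epsilon^2)$. Hence $Ka\in C$. The same holds for $-a$, so $Ka$ is supported on $S$. Since $K$ is symmetric, $K\mathbf e_j=0$ for each coordinate vector $\mathbf e_j$ with $j\notin S$.

Suppose $j$ is a tie, and take $a=-g_j\mathbf e_j\in C$. Then $\beta_\epsilon-b=o(\epsilon)$. The minimum of $F+\Delta_\epsilon$ therefore lies at most $o(\epsilon^2)$ below the value at $b$. But at $b+\epsilon\tau a$ the value is lower by $\epsilon^2(\tau|a|^2-\tau^2a'Ma/2)+o(\epsilon^2)$. For small $\tau>0$ this is a contradiction. ∎

**Proof of Theorem 5.3.** We examine the last two cases of Theorem 4.3(iv). Write $R$ for the risk with predictor $Ax$. If $\beta_0\pm t$ are both minimizers and $t\ne0$, then $R(\pm t)>R(0)$ implies

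$$P(\beta_0+t)+P(\beta_0-t)<2P(\beta_0).\tag{21}$$

(i) Convexity excludes (21). If $\beta_0$ is the minimizer, then $\nabla R(0)=0$ and convexity give

$$0\le F((1-\epsilon)\beta_0)-F(\beta_0)\le-\epsilon\lambda P(\beta_0)+o(\epsilon).$$

So $P(\beta_0)=0$ and $\beta_0=0$. Proposition 5.1 applies with $C=\{0\}$.

(ii) Let $\beta$ be a minimizer with $\beta_j\ne0$. Since $J$ is concave, minimality forces its one-sided derivatives at $|\beta_j|$ to agree. Thus

$$\partial_jR(\beta-\beta_0)/\lambda=-\operatorname{sign}(\beta_j)\,J'(|\beta_j|).\tag{22}$$

*The minimizer is $\beta_0$.* For $\beta_{0j}\neq0$, (22) gives $J'(|\beta_{0j}|)=0$. Hence $|\beta_{0j}|\ge\tau$, and by assumption $|\beta_{0j}|>\tau$. So $J$ is constant near $|\beta_{0j}|$. Also, $J(u)\ge cu$ near zero for some $c>0$. Proposition 5.1 applies with $Q=\nabla^2R(0)$ and with $C$ the coordinate subspace of the support of $\beta_0$. The resulting $\kappa$ is linear.

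*There are two minimizers.* By (21), there is an index $j$ such that, with $\theta=\beta_{0j}$,

$$J(|\theta+t_j|)+J(|\theta-t_j|)<2J(|\theta|).\tag{23}$$

Both $\theta$ and $t_j$ are nonzero, and by symmetry we may take them positive. If $t_j\ne\theta$, adding (22) for the two minimizers gives

$$J'(\theta+t_j)+\operatorname{sign}(\theta-t_j)\,J'(|\theta-t_j|)=0.$$

For $t_j<\theta$, both derivatives vanish, so $J$ is constant on $[\theta-t_j,\infty)$. For $t_j>\theta$, $J$ is affine on $[t_j-\theta,t_j+\theta]$, so the left side of (23) equals $2J(t_j)\ge2J(\theta)$. Both conclusions contradict (23). Hence one of the minimizers has $j$th coordinate $2\beta_{0j}\ne0$.

It remains to show that this is exceptional. For $\beta_{0j}\ne0$, let $E_j$ be the set of $w=(A,\lambda)$ at which some minimizer has $j$th coordinate $2\beta_{0j}$. It is relatively closed by Lemma A.1. Suppose it has positive measure, and choose a density point $w_0\in E_j$ at which (19) holds.

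Let $b$ be the minimizer at $w_0$ with $b_j=2\beta_{0j}$. By Step 3(iv) in the proof of Theorem 4.3, $N$ has rank $p$, and any other minimizer has $j$th coordinate zero. Since $w_0$ is a density point, every direction $u$ is a limit of $(w_n-w_0)/\epsilon_n$ with $w_n\in E_j$ and $\epsilon_n\to0$. The corresponding minimizers with $j$th coordinate $2\beta_{0j}$ must tend to $b$.

Along this sequence $\beta_j$ is constant, and by (22) so is $\partial\Psi/\partial\beta_j$. Therefore (20) gives

$$N'T=B,\qquad\mathbf e_j'T=0,\qquad\mathbf e_j'\big(\nabla_\beta^2\Psi(w_0,b)\,T+N\big)=0.$$

Choose $u$ with $Nu=\mathbf e_j$. Since $B$ is symmetric, $N'Tu=T'Nu=T'\mathbf e_j=0$, and so $Tu=0$. The third identity, applied to $u$, now reads $\mathbf e_j'\mathbf e_j=0$. This contradiction shows that $E_j$ is a null set. ∎

**Proof of Corollary 6.1.** The first statement combines Theorem 5.3 and Corollary 5.2. In the normal model, $e-x't\sim N(0,\sigma^2+t'\Sigma t)$. Hence

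$$R(t)=c_1(\sigma^2+t'\Sigma t),\qquad q(t)^2=q_\alpha^2(\sigma^2+t'\Sigma t).$$

Thus $F$ is strictly convex, $M=2c_1\Sigma$, and Proposition 5.1 applies with (9). Moreover, $-q\nu=q_\alpha^2\Sigma t_0$ and $-2\,\mathbb E[rxI_{[|r|\le q]}]=g=2c_1\Sigma t_0$. Inserting these into (6) and (10) gives (11). ∎

**Proof of Proposition 6.2.** Let $x_1,x_2$ be independent copies of a symmetric stable variable of index $1/2$. Their mean $\bar x$ has the law of $2x_1$, so $\omega(\bar x)=4\omega(x_1)$. Condition both coordinates on a large symmetric interval. By continuity of $\omega$, the resulting bounded predictor still satisfies $\omega(\bar x)>\omega(x_1)>0$. It also has a density.

Put $\mu=\alpha\lambda$ and $Y_\mu(u)=\omega(e/\mu-x'u)+u_1+u_2$. Since $\omega(x'u)>0$ for $u\ne0$, the argument of Lemma A.1 shows that the minimizers of $Y_\mu$ exist and are bounded by a constant $c$, uniformly in $\mu\ge1$. As $\mu\to\infty$, their limit points minimize $\omega(x'u)+u_1+u_2$.

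The minimum of this limit over the diagonal is $-1/(4\omega(\bar x))$. Over the first axis it is $-1/(4\omega(x_1))$, which is smaller. So for all large $\mu$, no minimizer of $Y_\mu$ lies on the diagonal. Exchanging the coordinates of a minimizer gives a different one.

Now

$$F(\beta_0+\mu u)\ge\mu^2Y_\mu(u)+\mu(\beta_{01}+\beta_{02}),$$

with equality when $\beta_0+\mu u$ lies in the positive quadrant. On the open set where $\mu$ is large and $\beta_{01},\beta_{02}>c\mu$, the minimizers of $F$ therefore correspond exactly to those of $Y_\mu$. Each minimizer $b$ has a partner $\tilde b\ne b$ with the same residual distribution.

Choose $z_0$ with $y_0=x_0'\tilde b$ and $|y_0-x_0'b|>q$. Let $F_\epsilon$ be the objective under contamination at $z_0$, and put $G_*=G(H_0,b,q)=G(H_0,\tilde b,q)$. At $\tilde b$, the maximizer in (15) tends to $q$. Hence

$$F_\epsilon(\tilde b)\le\min F-\epsilon G_*+o(\epsilon).$$

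If $\beta\to b$ as $\epsilon\to0$, the choice $s=q(\beta-\beta_0)$ in (15) gives

$$F_\epsilon(\beta)\ge\min F+\epsilon(q^2-G_*)+o(\epsilon).$$

So the minimizers of $F_\epsilon$ stay away from $b$, and the quotient diverges. ∎

**Proof of Proposition 7.1.** We prove a version for sequences, which is needed again below. Let $H_n$ satisfy the assumptions of Lemma A.3, and suppose that

$$(s_n-1,\ \lambda_n-\lambda,\ W_n-I_p)/\epsilon_n\to(\dot s,\dot\lambda,\dot W).$$

A vector $\beta_n$ minimizes (12) exactly when $\gamma_n=W_n\beta_n$ minimizes $L_n+\lambda P$, with $L_n$ as in Lemma A.1. Thus $\gamma_n\to b$. Put $\mathcal R=L(H_0,\cdot)$ and $\Delta_n=L_{s_n}(H_n,\cdot)-\mathcal R$.

The functions $\Delta_n$ have slope $a(\zeta)-\dot sM_s$. For LTS this is Lemma A.3, since $M_s=0$. For the M-criterion it follows from (18) and

$$\Delta_n(\beta)=D_n(\beta,s_n)+G(H_0,\beta,s_n)-G(H_0,\beta,1).$$

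Next,

$$L_n(\gamma)-\mathcal R(\gamma)=\frac{\lambda}{\lambda_n}\Delta_n(W_n^{-1}\gamma)+\Big[\frac{\lambda}{\lambda_n}\mathcal R(W_n^{-1}\gamma)-\mathcal R(\gamma)\Big].$$

Applying (17) at $W_n^{-1}(b+h_n)$ and at $W_n^{-1}b$ shows that the first term has the same slope as $\Delta_n$. As $n\to\infty$ and $\gamma\to b$, the gradient of the bracket is

$$-\epsilon_n\big((\dot\lambda/\lambda)g+\dot W'g+M\dot Wb\big)+o(\epsilon_n).$$

Lemma A.2 now gives the limit of $(\gamma_n-b)/\epsilon_n$. Since $\beta_n=\gamma_n-\epsilon_n\dot Wb+o(\epsilon_n)$, the quotient $(\beta_n-b)/\epsilon_n$ tends to (13), with $a(\zeta)$ in place of $\xi(z_0)$. For point contamination these two are equal. ∎

**Proof of Theorem 8.1.** Let $H_n$ be the empirical distribution, $\epsilon_n=n^{-1/2}$ and $\mathbb G_n=\sqrt n(H_n-H_0)$. On a ball of radius $\delta_0$ around $\eta_0$, the function $m_\eta(z)$ is Lipschitz in $\eta$. Its Lipschitz constant is at most a multiple of $1+|x|+\bar e$ if $\psi$ is bounded, and of the square of this quantity otherwise. The constant is thus square integrable. Also, $m_\eta(z)$ is almost surely differentiable at $\eta_0$.

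Put $Z_n(d)=\mathbb G_n(m_{\eta_0+d}-m_{\eta_0}-\dot m'd)$. Under the two conditions just checked, van der Vaart [1998, Lemma 19.31 and the proof of Corollary 5.53] gives

$$\sup_{|d|\le k\epsilon_n}|Z_n(d)|=o_P(\epsilon_n)\ \text{ for each }k,\qquad\mathbb E\sup_{|d|\le\delta}|Z_n(d)|\le c\delta\ \text{ for }\delta\le\delta_0.$$

Summing the second bound over the shells $2^jk\epsilon_n<|d|\le2^{j+1}k\epsilon_n$, $j\ge0$, yields

$$\mathbb E\sup_{k\epsilon_n<|d|\le\delta_0}\frac{\epsilon_n|Z_n(d)|}{|d|^2}\le\frac{4c}{k}.$$

Consequently,

$$V_n=\sup_{|d|\le\delta_0}\frac{\epsilon_n|Z_n(d)|}{\epsilon_n^2+|d|^2}\ \xrightarrow{P}\ 0.$$

Put $\zeta_n=\mathbb G_n\dot m$ and $X_n=\sqrt n(\hat\beta_n-b)-\kappa(a(\zeta_n))$. Every subsequence has a further subsequence along which, almost surely, $V_n\to0$ and $H_n$ approaches $H_0$. Fix such an outcome. Along any further subsequence on which $\zeta_n$ converges, (18) holds, and Lemmas A.1–A.3 give $X_n\to0$.

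It follows that $X_nI_{[|\zeta_n|\le k]}\to0$ in probability for each $k$. Since $\zeta_n$ is tight, $X_n=o_P(1)$. As $a(\zeta_n)=n^{-1/2}\sum_i\xi(z_i)$, the expansion is proved. The central limit theorem then gives (14).

With estimated tuning, append the normalized errors of the tuning estimators to $\zeta_n$, and use the sequence version of Proposition 7.1 in the same argument. For linear $\kappa$, the resulting expansion is $n^{-1/2}\sum_iIF(z_i)+o_P(1)$, with $IF$ given by (13).

Finally, consider (2) with $\alpha_n=h/n=\alpha+o(\epsilon_n)$. After multiplication by $\alpha_n$, it has trimming level $\alpha_n$ and penalty level $\lambda\alpha_n/\alpha=\lambda+o(\epsilon_n)$. The change of trimming level adds $(\alpha_n-\alpha)s^2$ in (15). This term can be included in $D_n$ without affecting (18). The convergence of $\omega$ and of the quantiles, used in Lemmas A.1 and A.3, also holds when $\alpha_n\to\alpha$. The expansion is therefore unchanged. ∎
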